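# A short proof of the oracle property of group MCP in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

Chen, Goldsmith and Ogden (2016) showed that generalized least squares with a group minimax concave penalty has a root-$n$ consistent local minimizer, which is sparse and asymptotically normal. We give a short proof in their setting: fixed dimensions, independent and identically distributed error curves with non-singular covariance, a positive definite limiting Gram matrix, and a penalty level with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. With probability tending to one, the criterion increases along every radius of a ball around the oracle estimator, and this ball is much larger than the estimation error. One derivative in one real variable proves this fact. Existence, sparsity and normality then follow together from the central limit theorem for unpenalized least squares. The criterion need not be convex, and the covariance estimate need only be consistent. A few further lines show that, with probability tending to one, the criterion has no other local minimizer anywhere.

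**Keywords:** generalized least squares; group MCP; local minimizer; oracle property

## 1 Introduction

Concave penalties are widely used to select predictors without shrinking large effects. Their usual justification is the oracle property: in large samples, the penalized estimator behaves as though the relevant predictors were known. The criterion is neither smooth nor, in general, convex, so proofs of this property tend to proceed in several stages. This article replaces those stages by one calculation for function-on-scalar regression.

The model relates response curves $y_i(t)$ to scalar predictors $x_{ij}$ through

$$y_i(t)=\sum_{j=1}^p x_{ij}\beta_j(t)+\epsilon_i(t),\qquad i=1,\ldots,n. \tag{1}$$

Chen et al. (2016) expand each $\beta_j$ in a finite basis and whiten the curves with an estimated error covariance. They then apply the minimax concave penalty (MCP) of Zhang (2010) to each group of basis coefficients. Their Theorems 1 and 2 give root-$n$ consistency and the oracle property. Their proofs appear in an online supplement that we have not consulted, so we compare our argument with the two established routes to such results.

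The first route is due to Fan & Li (2001) and has three stages. A stochastic expansion on a sphere, together with compactness, produces a local minimizer. A second estimate, uniform over root-$n$ neighbourhoods, shows that its null coordinates vanish. Finally, the stationarity equations for its other coordinates give the limit law.

The second route, which is closer to ours, begins with the oracle estimator. Kim et al. (2008) showed that this estimator is a local minimizer for the smoothly clipped absolute deviation penalty. Fan & Lv (2011, Theorem 1) gave general first-order and second-order conditions for local optimality. Kolokolov & Yu (2026) obtain local optimality of the oracle estimator in a grouped spline model. Local optimality alone says nothing about other root-$n$ consistent local minimizers, and a further argument is needed to identify them. Such an argument is available when the curvature of the loss dominates the concavity of the penalty (Huang et al., 2012; Loh & Wainwright, 2017), but Chen et al. do not assume this. For ungrouped penalties, Kim & Kwon (2012) gave conditions under which the oracle estimator is the only local minimizer.

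Our contribution is to obtain existence and identification at once, by restricting the criterion to rays from the oracle estimator. The ingredients are familiar. Comparing the slope of the penalty at zero with the gradient of the loss is the mechanism of Fan & Li's sparsity lemma. The event on which we work is of the kind used by Kim et al. (2008) and Wang et al. (2013, Lemma 3.1). Loh & Wainwright (2015) bound the error of a stationary point by testing it in the direction of the true parameter. With the rays centred at the oracle estimator, every term has the right sign, and one identity yields both theorems.

Section 2 defines the estimator and states the results. Section 3 discusses what the argument saves. Complete proofs are given in the Supporting information at the end of the article.

## 2 Methodology

### 2.1 Estimation with correlated errors

The curves are observed on a common grid of $D$ points. Each $\beta_j$ lies in the span of $K$ basis functions, whose values on the grid form the $D\times K$ matrix $\Phi$. Model (1) becomes

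$$y_i=Z_ib^*+\epsilon_i,\qquad Z_i=x_i^T\otimes\Phi,$$

where $x_i=(x_{i1},\ldots,x_{ip})^T$ and $b^*$ stacks the coefficient groups $b_1^*,\ldots,b_p^*\in\mathbb R^K$. In the notation of Chen et al., $b^*=\operatorname{vec}(B^T)$. As in their theorems, the intercept is omitted.

We make the standing conventions of this model explicit. The quantities $p$, $K$, $D$, $\Phi$ and $b^*$ do not depend on $n$, and $x_1,x_2,\ldots$ is a fixed sequence. The vectors $\epsilon_i\in\mathbb R^D$ are independent and identically distributed, with mean zero and covariance $\Sigma$. The groups $b_j^*$ are non-zero for $j\le s$ and zero for $j>s$. The subscripts $+$ and $0$ select these two sets of groups.

Given a symmetric estimate $\hat\Sigma$ of $\Sigma$, the criterion is

$$Q(b)=nL(b)+nD\sum_{j=1}^p\rho(\|b_j\|),\qquad L(b)=\frac1{2n}\sum_{i=1}^n(y_i-Z_ib)^T\hat\Sigma^{-1}(y_i-Z_ib).$$

Here $\|\cdot\|$ is the Euclidean norm, and $\rho$ is the MCP with level $\lambda=\lambda_n>0$ and fixed $\gamma>0$:

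$$\rho(0)=0,\qquad \rho'(r)=\max(\lambda-r/\gamma,\,0)\quad(r\ge0).$$

Thus $\rho$ has slope at least $\lambda/2$ on $[0,\gamma\lambda/2]$ and is constant on $[\gamma\lambda,\infty)$.

The *oracle estimator* $\tilde b$ minimizes $L$ subject to $b_0=0$. Write $H$ for the constant Hessian of $L$, and put $g=\nabla L(\tilde b)$. The normal equations for $\tilde b$ say that $g_+=0$.

### 2.2 Oracle properties of the generalized group MCP estimator

We use four assumptions:

1. $(nD)^{-1}\sum_{i=1}^nZ_i^TZ_i$ converges to a positive definite matrix;
2. $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$;
3. $\hat\Sigma\to\Sigma$ in probability;
4. $\Sigma$ is invertible.

These are the assumptions of Chen et al., except that they require a root-$n$ rate in Assumption 3. The estimate $\hat\Sigma$ may be computed from the same data. The assumptions guarantee that $Q$ is defined only with probability tending to one, so statements that an estimator is a local minimizer are understood in that usual sense.

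**Theorem 1 (Estimation consistency)**
*If Assumptions 1–4 hold in the model of Section 2.1, then $Q$ has a local minimizer $\hat b$ with $\|\hat b-b^*\|=O_p(n^{-1/2})$.*

**Theorem 2 (Oracle property)**
*Under the same assumptions, let $\hat b$ be any local minimizer of $Q$ with $\|\hat b-b^*\|=O_p(n^{-1/2})$. Then the following hold.*

*(1) Sparsity: $P(\hat b_0=0)\to1$.*

*(2) Asymptotic normality:*

$$\sqrt n(\hat b_+-b_+^*)\xrightarrow{\mathcal D}\mathcal N(0,V_{++}^{-1}),\qquad V_{++}=\lim_{n\to\infty}\frac1n\sum_{i=1}^n(x_{i+}^T\otimes\Phi)^T\Sigma^{-1}(x_{i+}^T\otimes\Phi).$$

Both theorems rest on the following deterministic statement.

**Lemma 1 (Increase along rays)**
*Suppose that $H$ is positive definite, that $\|g\|\le D\lambda/2$, and that $\|\tilde b_j\|\ge2\gamma\lambda$ for all $j\le s$. Then, for every unit vector $u$, the function $t\mapsto Q(\tilde b+tu)$ is strictly increasing on $[0,\gamma\lambda/2]$. Hence $\tilde b$ is a local minimizer of $Q$, and there is no other within distance $\gamma\lambda/2$ of it.*

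The lemma is proved in Section S.1 and the theorems in Section S.2.

### 2.3 Uniqueness of the local minimizer

The rays can be continued indefinitely. This is not needed for Theorems 1 and 2, but it removes the consistency requirement from Theorem 2. The conclusion is a counterpart, for groups and an estimated covariance, of the uniqueness result of Kim & Kwon (2012).

**Theorem 3 (Uniqueness)**
*Under the assumptions of Theorem 1, with probability tending to one, $\tilde b$ is the global minimizer of $Q$ and its only local minimizer.*

The proof is in Section S.3.

## 3 Discussion

The proof of Theorems 1 and 2 consists of the classical limit theorem for least squares and the single identity (2) below. Any proof must supply the former, because Theorem 2 asserts that limit law. The saving lies in the treatment of the penalty.

Compared with the route of Fan & Li, there is no compactness argument, no uniform stochastic expansion, no separate sparsity lemma and no estimating equation for the penalized estimator. Compared with the route through optimality conditions, there are no subgradients, no sufficient condition for local optimality to establish, and no separate identification step. No derivative of $Q$ is needed except along a line.

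The argument also explains why convexity is unnecessary. Let the unit vector $u$ be supported on one null group. For small $t>0$, the second derivative of $Q(\tilde b+tu)/n$ is $u^THu-D/\gamma$. Assumptions 1–4 allow its limit to be negative, as one sees by multiplying $\Sigma$ by a large constant. The criterion then fails to be convex in every neighbourhood of $\tilde b$. It still increases along the ray, and that is all the proof uses.

Like the original theorems, our results are pointwise in $b^*$ and concern fixed dimensions and a deterministic sequence $\lambda_n$. They do not cover a growing basis or a penalty level chosen by cross-validation.

## Supporting information

### S.1 Proof of Lemma 1

Let $0\le t\le\gamma\lambda/2$. For $j\le s$ we have $\|\tilde b_j+tu_j\|\ge\gamma\lambda$, so the penalties on these groups do not depend on $t$. Since $L$ is quadratic, $g_+=0$ and $\tilde b_0=0$,

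$$\frac{Q(\tilde b+tu)-Q(\tilde b)}n=\frac{t^2}2\,u^THu+\sum_{j>s}\Big\{t\,g_j^Tu_j+D\rho(t\|u_j\|)\Big\}. \tag{2}$$

The first term is strictly increasing in $t$. Each summand has derivative at least $(D\lambda/2-\|g_j\|)\|u_j\|\ge0$. Hence $Q$ strictly increases along every radius of the ball. Its centre $\tilde b$ is therefore a local minimizer. No other point of the ball is one, because an arbitrarily small step towards $\tilde b$ lowers $Q$. ∎

### S.2 Proof of Theorems 1 and 2

*The oracle estimator.* This part is the standard least squares calculation and does not involve the penalty. Put $C_n=n^{-1}\sum_{i\le n}x_ix_i^T$, so that $n^{-1}\sum_{i\le n}Z_i^TZ_i=C_n\otimes\Phi^T\Phi$. By Assumption 1, $\Phi$ has full column rank and $C_n$ tends to a positive definite matrix $C$. Differentiation gives $\nabla L(b)=H(b-b^*)-w$, where

$$H=C_n\otimes\Phi^T\hat\Sigma^{-1}\Phi,\qquad w=(I_p\otimes\Phi^T\hat\Sigma^{-1})\,\frac1n\sum_{i=1}^nx_i\otimes\epsilon_i.$$

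By Assumptions 3 and 4, $H$ converges in probability to the positive definite matrix $V=C\otimes\Phi^T\Sigma^{-1}\Phi$. The leading $sK\times sK$ block of $V$ is the matrix $V_{++}$ of Theorem 2.

We use the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). For each $n$, let $\xi_{n1},\ldots,\xi_{nn}$ be independent centred random vectors. If $\sum_i\operatorname{cov}(\xi_{ni})\to\Gamma$ and $\sum_iE[\|\xi_{ni}\|^2\mathbf 1\{\|\xi_{ni}\|>\eta\}]\to0$ for every $\eta>0$, then $\sum_i\xi_{ni}\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$.

Take $\xi_{ni}=n^{-1/2}x_i\otimes\epsilon_i$, for which $\Gamma=C\otimes\Sigma$. Since $\|x_n\|^2/n=\operatorname{tr}C_n-(1-1/n)\operatorname{tr}C_{n-1}\to0$, we also have $m_n=\max_{i\le n}\|x_i\|/\sqrt n\to0$. The Lindeberg sum is at most

$$\operatorname{tr}(C_n)\,E\big[\|\epsilon_1\|^2\mathbf 1\{m_n\|\epsilon_1\|>\eta\}\big],$$

which tends to zero by dominated convergence. Slutsky's lemma now gives $\sqrt n\,w\xrightarrow{\mathcal D}\mathcal N(0,V)$. Because $\tilde b_+-b_+^*=H_{++}^{-1}w_+$ and $g=H(\tilde b-b^*)-w$, it follows that

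$$\sqrt n(\tilde b_+-b_+^*)\xrightarrow{\mathcal D}\mathcal N(0,V_{++}^{-1}),\qquad \|\tilde b-b^*\|+\|g\|=O_p(n^{-1/2}). \tag{3}$$

*The penalized estimator.* By (3) and Assumption 2, $\|g\|=o_p(\lambda_n)$. Also, $\|\tilde b_j\|\to\|b_j^*\|>0$ in probability for $j\le s$, whereas $\lambda_n\to0$. The hypotheses of Lemma 1 therefore hold with probability tending to one. So $\tilde b$ is a local minimizer, and (3) proves Theorem 1.

If $\hat b$ is any root-$n$ consistent local minimizer, then $\|\hat b-\tilde b\|=O_p(n^{-1/2})=o_p(\lambda_n)$. Lemma 1 gives $P(\hat b=\tilde b)\to1$. Theorem 2 follows from $\tilde b_0=0$ and (3). ∎

### S.3 Proof of Theorem 3

Let $\kappa$ be half the smallest eigenvalue of $V$. As in Section S.2, with probability tending to one, $H-\kappa I$ is positive definite and

$$\|g\|\le\lambda\min(D,\kappa\gamma),\qquad \|\tilde b_j\|\ge\gamma\lambda+D\lambda/\kappa\quad(j\le s). \tag{4}$$

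Work on this event. Given a unit vector $u$, write $u_j=\|u_j\|v_j$ with $\|v_j\|=1$. For all $t\ge0$,

$$\frac{Q(\tilde b+tu)}n=L(\tilde b)+\frac{t^2}2\,u^T(H-\kappa I)u+\sum_{j=1}^ph_j(t\|u_j\|),$$

where

$$h_j(r)=\frac{\kappa r^2}2+r\,g_j^Tv_j+D\rho(\|\tilde b_j+rv_j\|).$$

The term involving $H-\kappa I$ is strictly increasing in $t$. We check that each $h_j$ is non-decreasing on $[0,\infty)$.

For $j>s$ we have $\tilde b_j=0$, so $h_j'(r)\ge\kappa r+D\rho'(r)-\|g\|$. The function $\kappa r+D\rho'(r)$ is affine on $[0,\gamma\lambda]$, with end values $D\lambda$ and $\kappa\gamma\lambda$, and it increases thereafter. Hence $h_j'\ge0$ by (4).

For $j\le s$ we have $g_j=0$. By (4), the penalty term of $h_j$ is constant for $r\le D\lambda/\kappa$. For larger $r$, the quadratic term has slope at least $D\lambda$, while the penalty term is Lipschitz in $r$ with constant $D\lambda$. So $h_j$ is again non-decreasing.

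Thus $Q$ strictly increases along the whole of every ray from $\tilde b$. Hence $\tilde b$ is the global minimizer, and at any other point an arbitrarily small step towards $\tilde b$ lowers $Q$. ∎
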